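# Learning d-Separating Sets in Arbitrary Discrete Causal Graphs with Nonnegative Tensor Rank Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent class analysis explains a contingency table by one unobserved variable that makes the observed variables independent. When the data come from a causal graph, one would like the smallest such variable to be a set of vertices of that graph. Chen et al. (2024) proposed a criterion of this kind: the tensor rank of the table should equal the smallest support of a set that d-separates the observed variables. For real tensor rank this fails on general graphs. We prove it for nonnegative rank on every directed acyclic graph, in models with large state spaces and sparse conditional probability tables that satisfy an explicit observation condition. The result holds for almost every pattern of zeros and for all values of the nonzero entries. The equality is asymptotic in general, and exact under a further graphical condition. In that case the minimal decomposition is unique, and its classes are the joint states of the d-separating set. They can be computed in polynomial time and, for balanced tables, are stable under approximate fitting. No purity, layering or number of children is assumed.

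## 1 Introduction

Researchers who study unobserved traits often fit a latent class model and then interpret the classes as states of real causes. If the system contains several interacting hidden variables, this step needs justification. The most economical latent class variable could be a mathematical device that corresponds to nothing in the causal graph.

For linear models, the link between rank and graph is well understood. The trek separation theorem [1] gives the generic rank of every cross-covariance matrix in every directed acyclic graph (DAG). Chen et al. [2] proposed a discrete, multiway counterpart. Their Theorem 3.3 asserts that

$$\operatorname{Rank}(\mathcal T)=\min\{|\operatorname{supp}(S)| : S\text{ d-separates the observed variables}\},\tag{1}$$

where $\mathcal T$ is the observed probability table. They apply (1) to models with three pure children per latent variable, and test it by nonnegative tensor decomposition. They leave latent hierarchies and edges between observed variables for future work.

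The inequality "$\le$" in (1) follows by conditioning on $S$, and it also holds for nonnegative rank. Bounds of this type appear in [3, 4]. Kong et al. [5] use a two-way criterion phrased through t-separation, and Mazaheri et al. [6] use rank tests under one global confounder. Identifiability results for several latent variables typically use matrix unfoldings or Kruskal's theorem [7, 8]. They need enough observed children in a prescribed arrangement [9, 10], or they assume that the mixture components are given [11].

The reverse inequality is the difficult one, since it must exclude every conceivable latent variable. For real rank it is false. On a graph with six vertices, (1) would rule out fast matrix multiplication (Example 3.3). On that graph, neither unfoldings nor Kruskal's theorem can establish the nonnegative version. To our knowledge, no matching lower bound for multiway tables on general graphs was known.

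In this paper we prove such a bound. We consider mechanisms in which each parent configuration permits a small fraction of the states of the child. Our contributions are as follows.

1. We establish (1) for nonnegative rank on an arbitrary DAG, up to a factor $1-o(1)$ in general and exactly under a graphical condition (Theorem 3.2).
2. Under that condition, the minimal decomposition is unique and computable in polynomial time. It yields the joint law of the observed variables and the d-separating set (Theorems 4.1 and 4.2). As an application, two impure children per latent variable identify a latent structure model (Theorem 4.4).
3. Any latent class model that fits approximately, even with polynomially too many classes, approximately recovers the same set (Theorem 4.5).

The graph is fixed throughout, and the state spaces grow. We make no claim about small state spaces.

The proof starts from the covering bound for nonnegative rank [12]. It adapts the extension counting of sparse random graph theory [13, 14] and combines it with Rado's canonical Ramsey theorem [15]. That zeros can force uniqueness is familiar from nonnegative matrix factorization [16].

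## 2 Sparse Discrete Causal Model

Let $\mathcal G$ be a DAG on $V$. Let $X_1,\dots,X_n$, with $n\ge2$, be disjoint nonempty sets of observed vertices, called *groups*. The setting of [2] has one vertex per group. Write $X=\bigcup_iX_i$, and call the vertices of $H=V\setminus X$ hidden. The tensor $\mathcal T$ is the $n$-way table of $\mathbb P(X_1,\dots,X_n)$. Hidden vertices with no descendant in $X$ do not affect $\mathcal T$, so we delete them.

A set $S\subseteq V$, which may meet $X$, is *d-separating* if it d-separates $X_i\setminus S$ from $X_j\setminus S$ for all $i\ne j$. Equivalently, after deleting $S$ from the moral graph, no component meets two groups [17].

| Symbol | Meaning |
|---|---|
| $\mathrm{Fa}(v)$ | the family $\{v\}\cup\mathrm{Pa}(v)$ |
| $\mathrm{Ch}(D)$ | the vertices with a parent in $D$ |
| $\operatorname{supp}(S)$ | the joint states of $S$ with positive probability |
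| $c(S)$, $a(S)$ | $\sum_{v\in S}c_v$, $\sum_{v\in S}a_v$ |
| w.h.p. | with probability tending to 1 as $t\to\infty$ |

**Definition 2.1 (Sparse discrete causal model).** Fix exponents $c_v>a_v\ge0$ and let $t$ be a large integer. Vertex $v$ has $\lceil t^{c_v}\rceil$ states. Each entry of the table $\mathbb P(v\mid\mathrm{Pa}(v))$ is declared *allowed* independently with probability $t^{-a_v}$. A distribution that factorizes according to $\mathcal G$ is *compatible* if its tables are positive exactly on the allowed entries.

By the Chernoff bound, w.h.p. every column of the table of $v$ has $(1+o(1))t^{c_v-a_v}$ allowed entries. Thus $c_v-a_v$ measures the noise entering at $v$, and $a_v$ measures the room left for information about its parents. Only the zeros are random. The nonzero values may be chosen adversarially afterwards.

Define

$$\delta(S)=c(S)-a(\{v:\mathrm{Fa}(v)\subseteq S\}),\qquad e(D)=c(D)-a(D\cup\mathrm{Ch}(D)).$$

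About $t^{\delta(S)}$ states of $S$ are allowed by the tables lying inside $S$. Note that $e(D)=\delta(V)-\delta(V\setminus D)$.

**Assumption 2.2 (Sparse mechanisms).** $a_v>0$ for every vertex that has a parent.

**Assumption 2.3 (Sufficient observation).** $e(D)<0$ for every nonempty $D\subseteq H$. Equivalently,

$$\sum_{v\in D}(c_v-a_v)<\sum_{v\in\mathrm{Ch}(D)\setminus D}a_v .$$

**Assumption 2.4 (No ties).** Among the d-separating sets, $\delta$ has a unique minimizer $S^*$.

Assumption 2.3 says that the children of each hidden set have room for the noise entering that set. These children may be hidden themselves. Assumption 2.4 holds for all exponents outside finitely many hyperplanes.

Put $K=\delta(S^*)$. Let $\gamma>0$ be the minimum of $1$, the positive $a_v$, the numbers $-e(D)$ in Assumption 2.3, and the differences $\delta(S)-K$ for d-separating $S\ne S^*$.

**Definition 2.5 (Core).** If $S^*$ contains exactly one inclusion-minimal d-separating set, that set is the *core* $S^\circ$.

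For example, if no proper subset of $S^*$ is d-separating, then $S^\circ=S^*$.

**Our goal** is to determine the smallest latent class model for $\mathcal T$, and to decide whether its classes are states of variables in $\mathcal G$.

## 3 Nonnegative Tensor Rank Condition with Graphical Criteria

**Definition 3.1 (Nonnegative tensor rank).** $\operatorname{Rank}_+(\mathcal T)$ is the least $R$ such that $\mathcal T=\sum_{j=1}^R\mathbf u_1^{(j)}\otimes\cdots\otimes\mathbf u_n^{(j)}$ with nonnegative vectors.

This is the least number of states of any variable, inside or outside the graph, that makes the groups mutually independent.

**Theorem 3.2 (Graphical criterion).** Suppose Assumptions 2.2–2.4 hold. Then w.h.p. the following statements hold for every compatible distribution, with minima taken over d-separating sets.

(i) In general,
$$\operatorname{Rank}_+(\mathcal T)=(1-o(1))\min_S|\operatorname{supp}(S)|=(1+o(1))\,t^K .$$

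(ii) If the core exists, then
$$\operatorname{Rank}_+(\mathcal T)=\min_S|\operatorname{supp}(S)|=|\operatorname{supp}(S^\circ)| .$$

All proofs are in the supplementary material. The main idea is as follows. A nonnegative rank-one term is supported on a product set. Sample a grid from this set, and explain each grid point by a state of all the variables. On a suitable subgrid, each variable depends on a definite subset of the grid coordinates. If some family depended on two coordinates, the subgrid would use more allowed entries than the sparse tables can supply. Hence the variables that are constant on the subgrid form a d-separating set.

**Example 3.3 (Why the rank must be nonnegative).** Let $L_1,L_2,L_3$ be hidden roots, and let $X_i$ be a child of the two roots other than $L_i$. Take $(c,a)=(1,0)$ for the roots and $(4,3/2)$ for the children. Assumption 2.3 holds. A d-separating set that omits a root contains one of its children, so it has $\delta\ge4$. Thus $S^\circ=S^*=\{L_1,L_2,L_3\}$, and $\operatorname{Rank}_+(\mathcal T)=t^3$.

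However, for every choice of tables, sparse or not, $\mathcal T$ is the image of the matrix multiplication tensor

$$\sum_{l_1,l_2,l_3}\mathbf e_{l_2l_3}\otimes\mathbf e_{l_1l_3}\otimes\mathbf e_{l_1l_2}$$

under three linear maps. Its real rank is therefore $O(t^{2.81})$ by Strassen's algorithm [18], contrary to (1). Every matrix unfolding has nonnegative rank at most $t^2$.

**Example 3.4 (An edge between observed variables).** Let $L\to X_1,\dots,X_4$ and $X_3\to X_4$, as in the discussion of impure structures in [2]. Take $(c,a)=(1,0)$ for $L$ and $(2,1/2)$ for each $X_i$. Then $S^\circ=S^*=\{L,X_3\}$. The nonnegative rank is exactly the number of nonzero entries of $\mathbb P(X_3\mid L)$.

**Example 3.5 (Hidden mediators).** Let $X_1\to L_1\to L_2\to X_2$, with exponents $(3,0)$, $(2,7/4)$, $(1,3/4)$, $(3,1)$ in this order. The assumptions hold with $S^\circ=S^*=\{L_2\}$. Here $L_1$ has no observed child and $L_2$ has only one.

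## 4 Structure Learning from Nonnegative Decompositions

We first identify the states of the core (Section 4.1). We then apply this to latent structure models (Section 4.2), and finally allow an inexact fit (Section 4.3).

### 4.1 Identification of the d-separating set

**Theorem 4.1 (Uniqueness).** Suppose Assumptions 2.2–2.4 hold and the core exists. W.h.p., for every compatible distribution, the only nonnegative decomposition of $\mathcal T$ with $\operatorname{Rank}_+(\mathcal T)$ terms is, up to order,

$$\mathcal T=\sum_{u\in\operatorname{supp}(S^\circ)}\mathbb P(S^\circ=u)\;\mathbb P(X_1\mid S^\circ=u)\otimes\cdots\otimes\mathbb P(X_n\mid S^\circ=u).\tag{2}$$

So $\mathcal T$ determines $\mathbb P(S^\circ,X)$ up to the names of the joint states of $S^\circ$.

The decomposition can be found without knowing the graph. Let $\Sigma$ be the support of $\mathcal T$. A *box* is a product $A_1\times\cdots\times A_n$, where $A_i$ is a set of states of $X_i$. We write $(z,x_{-i})$ for $x$ with its $i$th coordinate replaced by $z$.

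**Algorithm 1: Finding the latent classes**

*Input:* the table $\mathcal T$ and an integer $q$.

1. For each $(x^1,\dots,x^q)\in\Sigma^q$, set $A_i=\{z:(z,x^k_{-i})\in\Sigma\text{ for all }k\}$. Call $\prod_iA_i$ a candidate if it lies in $\Sigma$.
2. Scan the candidates by decreasing size. Select each one that is not contained in a selected box. Stop when $\Sigma$ is covered.
3. For each selected box, output the rank-one tensor supported on it that agrees with $\mathcal T$ at those of its points that lie in no other selected box.

**Theorem 4.2 (Computation).** In the setting of Theorem 4.1, fix $q>c(X)/\gamma$. W.h.p., for every compatible distribution, Algorithm 1 returns the terms of (2) in a number of operations polynomial in the size of $\mathcal T$.

**Remark 4.3 (Dense tables).** Assumption 2.2 can be relaxed. Form the moral graph using only the families with $a_v>0$, and define $S^*$, $S^\circ$ and $\gamma$ by separation in this graph. If the resulting core is d-separating in $\mathcal G$, then Theorems 3.2(ii), 4.1, 4.2 and 4.5 remain true. The proofs are written in this generality.

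### 4.2 Identification of the measurement model and the structure model

Suppose now that each group is one observed vertex with no children. The latent variables form an arbitrary DAG with strictly positive tables, so $a_L=0$ for latent $L$.

**Theorem 4.4 (Two impure children suffice).** Suppose that:

- every latent variable has at least two observed children;
- no latent variable's set of observed children is contained in another's;
- every observed $v$ satisfies $c_v>c(\mathrm{Pa}(v))$ and $a_v>\frac12c(\mathrm{Pa}(v))$.

Then w.h.p., for every compatible distribution, one can recover from $\mathcal T$ the number of latent variables, their state spaces, the measurement graph and the full joint distribution, up to relabeling. If the latent distribution is faithful, the latent DAG is recovered up to Markov equivalence.

The second condition is the subset condition of Kivva et al. [11]. Theorem 4.1 supplies the mixture components that they obtain from an oracle. Lee and Gu [10] show that three children are necessary in their model of binary latent variables. Two suffice here because the zeros exclude the alternative factorizations.

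### 4.3 Approximate decompositions

A goodness-of-fit test certifies only an approximate fit, and contamination destroys exact zeros. The next theorem tolerates both. Call a compatible distribution *balanced* if the entries of the table of each $v$ are at most $C_0t^{a_v-c_v}$, for a fixed constant $C_0$. Columns that are uniform on their allowed entries are an example.

**Theorem 4.5 (Stability).** In the setting of Theorem 4.1, w.h.p. the following holds for every balanced $\mathbb P$. Let $Q$ be any latent class model whose class variable $J$ has at most $t^{K+\gamma/2}$ states, and let $\varepsilon$ be the total variation distance between $Q(X)$ and $\mathbb P(X)$. Then there is a map $\varphi$ from classes to $\operatorname{supp}(S^\circ)$ with

$$d_{\mathrm{TV}}\big(Q(\varphi(J),X),\ \mathbb P(S^\circ,X)\big)\le(2n+3)\varepsilon+o(1).$$

The $o(1)$ term is uniform in $Q$.

Thus surplus classes can essentially only split true classes. By the triangle inequality, the theorem also applies when $Q$ is fitted to an empirical or strictly positive table close to $\mathcal T$.

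## 5 Discussion and Further Work

We now examine the two main hypotheses. When Assumption 2.3 fails, part of the graph becomes asymptotically invisible.

**Proposition 5.1 (Insufficient observation).** Suppose that $e$ has a unique maximizer $D^*\ne\emptyset$ among the subsets of $H$, and that every column is uniform on its allowed entries. Form a reduced model by deleting $D^*$ and turning its remaining children into uniform roots, with $a_v=0$. The reduced model satisfies Assumption 2.3. W.h.p. its table $\mathcal T'$ satisfies $\mathcal T(x)=(1+o(1))\mathcal T'(x)$ uniformly in $x$.

For instance, if the inequality in Assumption 2.3 is strictly reversed for $X_1\leftarrow L\to X_2$, a single class fits up to $o(1)$. So the assumption cannot be dropped from Theorem 4.5.

**Example 5.2 (Exact equality can fail without a core).** Let $X_1\to L\leftarrow X_2$ and $L\to X_3,X_4$. Take exponents $(1,0)$ for $X_1,X_2$, $(2,7/4)$ for $L$, and $(10,9)$ for $X_3,X_4$. Then $S^*=\{L,X_1,X_2\}$ contains the two minimal sets $\{L,X_1\}$ and $\{L,X_2\}$.

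Let $p_l$ and $p'_l$ count the states of $X_1$ and $X_2$ that can occur with $L=l$. The two minimal sets have supports of sizes $\sum_lp_l$ and $\sum_lp'_l$, both $O(t^{9/4})$. Any d-separating set containing neither of them contains $X_3$ or $X_4$, and so has at least $(1-o(1))t^3$ states.

Each $l$ is allowed with about $t^{1/4}$ random pairs $(x_1,x_2)$. Hence each of the events $p_l<p'_l$ and $p_l>p'_l$ has probability of order $t^{-1/2}$, independently over the $t^2$ values of $l$. W.h.p. both occur. Conditioning on the better variable separately for each $l$ gives

$$\operatorname{Rank}_+(\mathcal T)\le\sum_l\min(p_l,p'_l)<\min_S|\operatorname{supp}(S)|.$$

Several questions remain open. The Ramsey argument gives very large constants, and useful bounds for moderate $t$ would need another method. We have not determined the exact nonnegative rank when Assumption 2.3 fails. We have also split the core into its individual variables only in the setting of Theorem 4.4.

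## 6 Conclusion

For sparse discrete mechanisms with sufficient observation, the number of latent classes that a table needs is governed by d-separation on every DAG. When the core exists, the minimal latent class variable is unique and is the joint state of a set of vertices of the graph. In this regime, the criterion proposed in [2] is valid for nonnegative rank, and fitted latent classes have a causal meaning.

# Supplementary Material

## A Graphical Notations

Call $\mathrm{Fa}(v)$ *sparse* if $a_v>0$. Let $M$ be the undirected graph that joins two vertices when they lie in a common sparse family. A set $S$ is a *separator* if no component of $M-S$ meets two groups. Supersets of separators are separators. Under Assumption 2.2, $M$ is the moral graph, and the separators are the d-separating sets.

Let $\Omega$ be the set of states $y$ of $V$ all of whose table entries are allowed. This is the support of every compatible distribution. A *witness* of $x\in\Sigma$ is a $y\in\Omega$ with $y_X=x$. Put

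$$\beta=t^{\delta(V)-K}.$$

For a separator $S$ and a state $s$ of $S$, or of a larger set, define the *cell*

$$B(S,s)=\{y_X:y\in\Omega,\ y_S=s_S\}.$$

A sparse family meets at most one component of $M-S$. So, once $s_S$ is fixed, the states of different components can be chosen independently. Hence each cell is a box. Its $i$th side is denoted $B_i(S,s)$.

Let $V_i$ be the union of the components of $M-S^*$ that meet $X_i$. Let $\partial_i$ be the set of vertices of $S^*$ that lie in $X_i$ or have a neighbor in $V_i$. Put $N_i=\bigcup_{j\ne i}\partial_j$.

**Lemma A.1.** The sets $V_i$ partition $V\setminus S^*$, and

$$\sum_i\big(\delta(S^*\cup V_i)-K\big)=\delta(V)-K.$$

Each $N_i$ is a separator. If the core exists, then $S^\circ\subseteq N_i$.

*Proof.* Suppose a component $D$ of $M-S^*$ lies in $H$. Every sparse family meeting $D$ lies in $S^*\cup D$. So $\delta(S^*\cup D)=K+e(D)<K$, a contradiction. This gives the partition. The identity holds because each sparse family meets at most one $V_i$.

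For $j\ne i$, all outside neighbors of $V_j$ lie in $N_i$. The remaining vertices of $M-N_i$ form the set $V_i\cup(S^*\setminus N_i)$, which meets no group other than $X_i$. So $N_i$ is a separator inside $S^*$. It contains a minimal separator, which is $S^\circ$ if the core exists. ∎

## B Proofs of Main Results

All $o(1)$ terms are uniform over states, boxes and distributions. The events that hold w.h.p. depend only on the allowed entries.

### B.1 Counting configurations

A *pattern* is a fixed finite set $W$ of slots, each with a type in $V$, together with a set of constraints. A constraint of type $v$ is a set of slots consisting of one slot of each type in $\mathrm{Fa}(v)$.

An *assignment* gives each slot a state of its type, with distinct states for distinct slots of the same type. It therefore sends distinct constraints to distinct table entries. It is a *copy* if all these entries are allowed.

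For $U\subseteq W$, let $\delta(U)$ be the sum of $c$ over the slots of $U$, minus the sum of $a$ over the constraints inside $U$. For the pattern $V$, whose constraints are the families, this agrees with Section 2.

Given an assignment $w$ of $W_0\subseteq W$, let $Z(w)$ count its extensions to $W$ under which every constraint not inside $W_0$ is allowed. The following lemma is a multipartite version of the estimates in [13, 14].

**Lemma B.1.** Let $\mu=\max_{W_0\subseteq U\subseteq W}(\delta(W)-\delta(U))$. W.h.p.:

(a) $Z(w)\le t^{\mu+o(1)}$ for all $w$.

(b) If $\delta(U)>\delta(W_0)$ whenever $W_0\subsetneq U\subseteq W$, then $Z(w)=(1+o(1))t^\mu$ for all $w$.

(c) If $\delta(W)<0$, there is no copy of $W$.

*Proof.* The expected number of copies is $O(t^{\delta(W)})$, which gives (c).

For (a), expand $\mathbb EZ(w)^k$ as a sum over sequences $f_1,\dots,f_k$ of extensions. Let $U_j$ consist of $W_0$ and the slots whose state under $f_j$ already occurs, with the same type, in an earlier $f_h$. Given the earlier maps and $U_j=U$, there are $O(t^{c(W\setminus U)})$ choices for $f_j$. Every constraint not inside $U$ gives a table entry that has not appeared before. So step $j$ contributes a factor

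$$O\big(t^{\delta(W)-\delta(U)}\big).\tag{3}$$

Thus $\mathbb EZ(w)^k=O(t^{k\mu})$ for fixed $k$, and $\Pr(Z(w)>t^{\mu+\eta})=O(t^{-k\eta})$. There are polynomially many $w$. Taking $k$ large proves the bound for every fixed $\eta>0$, which is (a).

For (b), we may assume $W\ne W_0$. Let $g>0$ be the least of the differences $\delta(U)-\delta(W_0)$ in the hypothesis. We have $\mathbb EZ(w)=(1+o(1))t^\mu$.

Expand $\mathbb E(Z-\mathbb EZ)^{2k}$ over sequences of $2k$ extensions, and join two indices if their extensions require a common entry. A term with an isolated index vanishes. Any other term is, in absolute value, at most $2^{2k}$ times the probability that all required entries are allowed.

The graph on the indices of such a term has at most $k$ components. At the cost of a factor $(2k)!$, reorder the sequence so that at least $k$ indices are joined to an earlier one. These indices have $U_j\ne W_0$. By (3), the moment is $O(t^{2k\mu-kg})$. Hence

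$$\Pr\big(|Z-\mathbb EZ|>t^{\mu-g/4}\big)=O(t^{-kg/2}),$$

and a union bound with $k$ large finishes the proof. ∎

**Lemma B.2.** W.h.p.:

(a) Every point of $\Sigma$ has at most $t^{o(1)}$ witnesses. Every cell of a separator $S\not\subseteq S^*$ has at most $\beta t^{-\gamma+o(1)}$ points.

(b) $|\operatorname{supp}(S^*)|=(1+o(1))t^K$, and each $s\in\operatorname{supp}(S^*)$ has $(1+o(1))\beta$ extensions in $\Omega$.

(c) If $S\subseteq S^*$ is a separator, each state of $S$ has at most $t^{o(1)}$ extensions in $\operatorname{supp}(S^*)$.

(d) $|B_i(S^*,s)|\le t^{\delta(S^*\cup V_i)-K+o(1)}$ for all $i$ and $s$.

(e) $|\Sigma|=(1+o(1))t^K\beta$.

*Proof.* For (a), apply Lemma B.1(a) to $W=V$. With $W_0=X$, Assumption 2.3 gives $\mu=0$. With $W_0=S$, every $U\supseteq S$ is a separator other than $S^*$, so $\delta(U)\ge K+\gamma$.

For (b), note that $\delta(U)\ge c(U)-a(U)>0$ for nonempty $U\subseteq V$. By Lemma B.1(b) with $(W,W_0)=(S^*,\emptyset)$, there are $(1+o(1))t^K$ states of $S^*$ allowed by the families inside $S^*$. By the same lemma with $(V,S^*)$, each has $(1+o(1))\beta$ extensions. So these states form $\operatorname{supp}(S^*)$.

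Parts (c) and (d) are Lemma B.1(a) with $(W,W_0)=(S^*,S)$ and $(S^*\cup V_i,S^*)$.

For (e), part (b) gives $|\Omega|=(1+o(1))t^{\delta(V)}$. The expected number of pairs in $\Omega$ that differ exactly on a nonempty $D\subseteq H$ is $O(t^{\delta(V)+e(D)})=O(t^{\delta(V)-\gamma})$. So w.h.p. the map $y\mapsto y_X$ is injective outside a vanishing fraction of $\Omega$. ∎

### B.2 Product distributions are covered by few cells

We use the following theorem of Rado [15]; see [19] for this formulation.

> For all $n$ and $\ell$ there is $m$ with the following property. For every coloring $\chi$ of $[m]^n$, with any number of colors, there are a subgrid with $\ell$ values in each coordinate and a set $I\subseteq[n]$ such that, on the subgrid, $\chi(k)=\chi(k')$ if and only if $k_I=k'_I$.

The conclusion passes to smaller subgrids. By iteration, it holds for any fixed number of colorings simultaneously, each with its own set $I$.

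**Lemma B.3.** W.h.p. the following holds. For every $\rho>0$ and every product distribution $Q=Q_1\otimes\cdots\otimes Q_n$, there are at most $C(\rho)$ cells that cover $\Sigma$ except for a set of $Q$-mass at most $\rho$. The constant $C(\rho)$ does not depend on $t$ or $Q$.

*Proof.* **Step 1: forbidden grids.** Consider a system $I=(I_v)_{v\in V}$ of subsets of $[n]$ with $I_v\subseteq\{i\}$ for $v\in X_i$. Put $F_v=\bigcup_{u\in\mathrm{Fa}(v)}I_u$. Call $I$ *bad* if $|F_{v_0}|\ge2$ for some $v_0$ with $a_{v_0}>0$.

For each bad $I$, choose a two-element set $\Lambda\subseteq F_{v_0}$ and define a pattern $W_I$. It has a slot $(v,k)$ of type $v$ for each $k\in[\ell]^{I_v\cap\Lambda}$. For each $v$ and each $k\in[\ell]^{F_v\cap\Lambda}$, it has the constraint $\{(u,k_{I_u\cap\Lambda}):u\in\mathrm{Fa}(v)\}$. These constraints are distinct, so

$$\delta(W_I)=\sum_vc_v\,\ell^{|I_v\cap\Lambda|}-\sum_va_v\,\ell^{|F_v\cap\Lambda|}.$$

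Let $D=\{v:I_v\supseteq\Lambda\}$, which is a subset of $H$. The coefficient of $\ell^2$ is

$$c(D)-a(\{v:F_v\supseteq\Lambda\}).$$

The set $\{v:F_v\supseteq\Lambda\}$ contains $v_0$ and $D\cup\mathrm{Ch}(D)$. So the coefficient is at most $e(D)<0$ if $D\ne\emptyset$, and at most $-a_{v_0}<0$ otherwise.

Fix $\ell\ge2$ so large that $\delta(W_I)<0$ for all bad $I$. By Lemma B.1(c), w.h.p. none of these patterns has a copy. Assume this, and let $m$ be given by Rado's theorem for $|V|$ colorings.

**Step 2: one heavy cell.** Fix a witness $y(x)$ for each $x\in\Sigma$. Let $Y\subseteq\Sigma$ satisfy $Q(Y)\ge\rho$. Draw $x_i^1,\dots,x_i^m$ from $Q_i$ for each $i$, all independently. For $k\in[m]^n$, put $x^k=(x_1^{k_1},\dots,x_n^{k_n})$. Applying Jensen's inequality once in each coordinate shows that all $x^k$ lie in $Y$ with probability at least $\rho^{m^n}$.

On this event, apply Rado's theorem to the colorings $k\mapsto y_v(x^k)$, for $v\in V$. We obtain a subgrid and a system $I$. For $v\in X_i$, the color depends only on $k_i$, so $I_v\subseteq\{i\}$. If $I$ were bad, fixing the coordinates outside $\Lambda$ would give a copy of $W_I$. So $I$ is not bad.

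Let $S=\{v:I_v=\emptyset\}$. Adjacent vertices of $M-S$ have the same singleton $I_v$, and vertices of $X_i\setminus S$ have $I_v=\{i\}$. Hence $S$ is a separator. Moreover $y_S$ is constant on the subgrid, which contains two indices $k,k'$ that differ in every coordinate.

There are at most $2^{|V|}m^{2n}$ triples $(S,k,k')$. So for one fixed such triple,

$$\Pr\big(x^k,x^{k'}\in Y,\ y_S(x^k)=y_S(x^{k'})\big)\ge\theta:=\rho^{m^n}2^{-|V|}m^{-2n}.$$

The points $x^k$ and $x^{k'}$ are independent with law $Q$. With $q_s=Q\{x\in Y:y_S(x)=s\}$, this says $\sum_sq_s^2\ge\theta$. Therefore $Q(Y\cap B(S,s))\ge\theta$ for some $s$.

**Step 3: iteration.** Start with $Y=\Sigma$, and remove such a cell as long as $Q(Y)\ge\rho$. The process stops after at most $1/\theta$ rounds. ∎

Call a set *negligible* if it has at most $\beta t^{-\gamma+o(1)}$ elements. By Lemma B.2(a) and (c), every cell is either negligible or a union of at most $t^{o(1)}$ cells of $S^*$. This gives the following form of the lemma.

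**Corollary B.4.** Fix $\rho>0$. W.h.p., for every product distribution $Q$, there are at most $t^{o(1)}$ cells of $S^*$ and one negligible set that together cover $\Sigma$, except for $Q$-mass at most $\rho$.

### B.3 Large boxes

For $s\in\operatorname{supp}(S^*)$, write $\Omega_s=\{y\in\Omega:y_{S^*}=s\}$. The next lemma shows that changing one group rarely changes the explanation of the others.

**Lemma B.5 (Exchange).** W.h.p. the following sets are negligible, for all $s$, all $i$ and all states $z$ of $X_i$:

$$\begin{aligned}E(s,i,z)&=\{y\in\Omega_s:\ (z,(y_X)_{-i})\text{ has a witness }y'\text{ with }y'_{N_i}\ne s_{N_i}\},\\E(s,i)&=\{y\in\Omega_s:\ y_X\text{ has a witness }y'\text{ with }y'_{N_i}\ne s_{N_i}\}.\end{aligned}$$

*Proof.* It suffices to count the pairs $(y,y')$ with a fixed difference set $D=\{v:y_v\ne y'_v\}$. In the first case $D\cap X\subseteq X_i$, and in the second $D\cap X=\emptyset$.

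The set $D$ contains a vertex $v\in\partial_j$ for some $j\ne i$. Since $v\notin X_j$, there is a path in $M$ from $v$, through $V_j$, to a vertex of $X_j$. This path starts in $D$ and ends outside $D$. So some sparse family $F$ meets both $D$ and $V\setminus(S^*\cup D)$.

Form a pattern $W$ from $V$ by adding a second slot $v'$ for each $v\in D$. For each family that meets $D$, add a *new* constraint in which the vertices of $D$ are replaced by their second slots. Let $W_0=S^*\cup(D\cap X)'$, with states given by $s$ and $z$. Our pairs are among the extensions counted in Lemma B.1.

Any $U$ with $W_0\subseteq U\subseteq W$ has the form $U_1\cup U_2'$, where $S^*\subseteq U_1\subseteq V$ and $D\cap X\subseteq U_2\subseteq D$. Let $\alpha$ be the sum of $a$ over the new constraints not inside $U$. Then

$$\delta(W)-\delta(U)=\big[\delta(V)-\delta(U_1)\big]+\big[c(D\setminus U_2)-\alpha\big].$$

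The first bracket is at most $\delta(V)-K$, and is smaller by at least $\gamma$ unless $U_1=S^*$.

Every family that meets $D\setminus U_2$ contributes to $\alpha$. So the second bracket is at most $e(D\setminus U_2)$. Since $D\setminus U_2\subseteq H$, this is at most $0$, and at most $-\gamma$ unless $U_2=D$.

Finally, if $U_1=S^*$ and $U_2=D$, the new constraint coming from $F$ is not inside $U$. The second bracket is then again at most $-\gamma$.

In all cases $\delta(W)-\delta(U)\le\delta(V)-K-\gamma$, and Lemma B.1(a) applies. ∎

Define the *hull* of $s\in\operatorname{supp}(S^*)$ to be the box $\widehat B(s)=\prod_iB_i(N_i,s)$.

**Lemma B.6.** W.h.p., every box $A\subseteq\Sigma$ with $|A|\ge\beta t^{-\gamma/2}$ lies in a hull.

*Proof.* Apply Corollary B.4 to the uniform distribution on $A$, with $\rho=1/2$. Some cell $B(S^*,s)$ contains at least $\beta t^{-\gamma/2-o(1)}$ points of $A$. So at least this many $y\in\Omega_s$ satisfy $y_X\in A$.

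Fix $i$ and $z\in A_i$. By Lemma B.5, one of these $y$ lies outside $E(s,i,z)$. The point $(z,(y_X)_{-i})$ belongs to $A$, so it has a witness. That witness agrees with $s$ on $N_i$. Hence $z\in B_i(N_i,s)$. ∎

### B.4 Proof of Theorem 3.2

Conditioning on a d-separating set $S$ makes the groups mutually independent. Hence

$$\operatorname{Rank}_+(\mathcal T)\le\min_S|\operatorname{supp}(S)|.\tag{4}$$

In the other direction, the supports of the terms of a nonnegative decomposition are boxes that lie in $\Sigma$ and cover it. We bound the size of such covers from below.

**Part (i).** Call $s\in\operatorname{supp}(S^*)$ *rigid* if, for every $i$, it is the only extension of $s_{N_i}$ in $\operatorname{supp}(S^*)$. For rigid $s$, the hull equals $B(S^*,s)$ and has at most $(1+o(1))\beta$ points.

Let $\emptyset\ne T\subseteq S^*\setminus N_i$. By Lemma A.1, $S^*\setminus T$ is a separator. The expected number of pairs in $\operatorname{supp}(S^*)$ that differ exactly on $T$ is therefore

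$$O\big(t^{2K-\delta(S^*\setminus T)}\big)=O(t^{K-\gamma}).$$

So w.h.p. at most $t^{K-\gamma+o(1)}$ states are not rigid.

By Lemma B.2(c), the $i$th side of any hull is a union of at most $t^{o(1)}$ sides $B_i(S^*,s')$. By Lemmas B.2(d) and A.1, every hull has at most $\beta t^{o(1)}$ points.

Delete from $\Sigma$ the hulls of all non-rigid states. By Lemma B.2(e), $(1-o(1))t^K\beta$ points remain. By Lemma B.6, any box in $\Sigma$ contains at most $(1+o(1))\beta$ of them. Thus $\operatorname{Rank}_+(\mathcal T)\ge(1-o(1))t^K$. Together with (4) and Lemma B.2(b), this proves (i).

**Part (ii).** For $u\in\operatorname{supp}(S^\circ)$, write $B_u=B(S^\circ,u)$, with sides $B_{u,i}$. Let $C_u$ be the set of points of $B_u$ that lie in no other $B_{u'}$.

If $s\in\operatorname{supp}(S^*)$ extends $u$, then $\widehat B(s)\subseteq B_u$, because $S^\circ\subseteq N_i$ for all $i$. Also, every $y\in\Omega_s\setminus E(s,1)$ has $y_X\in C_u$. Lemmas B.2(a), B.2(b) and B.5 give

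$$|C_u|\ge\beta t^{-o(1)}\quad\text{for every }u.\tag{5}$$

Give each point of $C_u$ weight $1/|C_u|$, and give all other points weight zero. The total weight is $|\operatorname{supp}(S^\circ)|$.

By (5), a box with fewer than $\beta t^{-\gamma/2}$ points has weight $o(1)$. By Lemma B.6, any other box in $\Sigma$ lies in some $B_u$. It then has weight at most 1, with equality only if it contains $C_u$. So every cover has at least $|\operatorname{supp}(S^\circ)|$ boxes. Together with (4), this proves (ii). ∎

### B.5 Proof of Theorem 4.1

Take a decomposition with $|\operatorname{supp}(S^\circ)|$ terms. The support of each term must have weight exactly 1, so it lies between $C_u$ and $B_u$ for some $u$. Every $C_u$ must be covered, so each $u$ occurs exactly once.

The term belonging to $u$ equals $\mathcal T$ on $C_u$, and so does the $u$th term of (2). It remains to show that these positive values determine a rank-one tensor supported in $B_u$.

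Fix $s\in\operatorname{supp}(S^*)$ extending $u$, an index $i$, and $z,z'\in B_{u,i}$. Choose

$$y\in\Omega_s\setminus\big(E(s,i,z)\cup E(s,i,z')\big),$$

and put $x=y_X$. Both $(z,x_{-i})$ and $(z',x_{-i})$ lie in the box $B_u$. All their witnesses agree with $u$ on $S^\circ$, so both lie in $C_u$. The ratio of the entries $z$ and $z'$ of the $i$th factor is therefore

$$\mathcal T(z,x_{-i})\,/\,\mathcal T(z',x_{-i}).\tag{6}$$

This determines every factor up to scale. Any point of $C_u$ then determines the overall scale. ∎

### B.6 Proof of Theorem 4.2

Fix $u$ and an extension $s\in\operatorname{supp}(S^*)$. Draw $y^1,\dots,y^q$ independently and uniformly from $\Omega_s$, and use $x^k=y^k_X$ in Step 1. Since $B_u$ is a box, $B_{u,i}\subseteq A_i$.

A state $z\notin B_{u,i}$ belongs to $A_i$ only if every $y^k$ lies in $E(s,i,z)$. This has probability at most $t^{-q\gamma+o(1)}$. There are $O(t^{c(X)})$ pairs $(i,z)$, and $q\gamma>c(X)$. So some tuple produces exactly $B_u$, and every $B_u$ is a candidate.

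By (5) and Lemma B.6, every candidate of size at least $\min_u|B_u|$ lies in some $B_u$. If it is a proper subset, it is scanned after that $B_u$ and is skipped. Since every $C_u$ is nonempty, no $B_u$ is skipped, and $\Sigma$ is covered precisely when all of them have been selected.

Step 3 is carried out with the ratios (6). There are $|\Sigma|^q$ tuples, so the running time is polynomial. ∎

### B.7 Proof of Theorem 4.4

We check the hypotheses in the form of Remark 4.3. Let $\emptyset\ne D\subseteq H$. Each latent variable has at least two observed children, so

$$\sum_{v\in\mathrm{Ch}(D)\cap X}a_v>\frac12\sum_{v\in X}c(\mathrm{Pa}(v)\cap D)\ge c(D).$$

This is Assumption 2.3.

Now let $S$ be a separator with $H\setminus S=D\ne\emptyset$. Every vertex of $D$ has an observed child in $S$. Each such child $v$ contributes $c_v>c(\mathrm{Pa}(v))$ to $\delta(S)$, so $\delta(S)>c(H)=\delta(H)$. Adding observed vertices to $H$ also increases $\delta$. Hence $S^*=H$. This set is a minimal separator and is d-separating in $\mathcal G$.

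By Theorem 4.1, we recover $\mathbb P(H=h)$ and all $\mathbb P(X_j\mid H=h)$, with the joint states $h$ unlabeled. It remains to recover their coordinates. For this we use intersections of parent sets, as in [11].

Two given columns of an observed table have the same support with probability $\exp(-t^{\Omega(1)})$. So w.h.p. all its columns are distinct. Write $h\sim_jh'$ if the two classes give $X_j$ the same distribution. This relation is known, and it holds exactly when $h$ and $h'$ agree on $\mathrm{Pa}(X_j)$.

All joint latent states occur. So the equivalence relation generated by the $\sim_j$ with $j\in A$ is agreement on $\bigcap_{j\in A}\mathrm{Pa}(X_j)$. If $A$ indexes the observed children of $L$, this intersection is $\{L\}$, by the subset condition. Therefore the coarsest generated relations with more than one class are exactly the relations "agree on $L$", one for each latent variable $L$.

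This recovers the latent variables and their states, and hence the joint distribution. The edge $L\to X_j$ is present exactly when $\sim_j$ refines agreement on $L$. Under faithfulness, the conditional independences of $\mathbb P(H)$ determine the Markov equivalence class. ∎

### B.8 Proof of Theorem 4.5

Balance gives $\mathbb P(y)=O(t^{-\delta(V)})$ for $y\in\Omega$. By Lemma B.2(a), a negligible subset of $\Sigma$ has probability at most $t^{-K-\gamma+o(1)}$.

Let $C=\bigcup_uC_u$. Every witness of a point of $\Sigma\setminus C$ lies in some $E(s,1)$. Hence $\mathbb P(X\notin C)\le t^{-\gamma+o(1)}$.

Write $Q(X)=\sum_j\lambda_jQ^j$, where each $Q^j$ is a product distribution. Put $\varepsilon_j=Q^j(X\notin C)$. Then

$$\sum_j\lambda_j\varepsilon_j\le\varepsilon+o(1).$$

Fix $\rho>0$. We claim that each $j$ has a state $\varphi(j)$ and a negligible set $E_j$ with

$$Q^j\big(X\notin C_{\varphi(j)}\big)\le(2n+1)\varepsilon_j+Q^j(E_j)+\rho.\tag{7}$$

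This is trivial if $\varepsilon_j>1/2$, so assume $\varepsilon_j\le1/2$. If $x$ and $x'$ are independent draws from $Q^j$, each hybrid $(x'_i,x_{-i})$ also has law $Q^j$. So some hybrid lies outside $\Sigma$ with probability at most $n\varepsilon_j$. Since $Q^j(C)\ge1/2$, we can fix $x'\in C$ such that

$$Q^j\{x:(x'_i,x_{-i})\notin\Sigma\text{ for some }i\}\le2n\varepsilon_j.$$

Let $\varphi(j)=u$, where $x'\in C_u$.

Apply Corollary B.4 to $Q^j$. Consider a cell $B(S^*,s)$ in the resulting list with $u':=s_{S^\circ}\ne u$. Since $x'\notin B_{u'}$, we have $x'_i\notin B_{u',i}$ for some $i$. Every point $x$ of this cell with $(x'_i,x_{-i})\in\Sigma$ then has a witness in $E(s,i,x'_i)$. So these points form a negligible set.

Let $E_j$ be the union of these sets and the negligible set from the corollary. A point of $C\setminus C_u$ is either left uncovered by the corollary, or lies in $E_j$, or has a hybrid outside $\Sigma$. This proves (7).

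There are at most $t^{K+\gamma/2}$ classes, so $\mathbb P(\bigcup_jE_j)=o(1)$. Therefore

$$\sum_j\lambda_jQ^j(E_j)\le Q\Big(\bigcup_jE_j\Big)\le\varepsilon+o(1).$$

Averaging (7) gives

$$Q\big(X\notin C_{\varphi(J)}\big)\le(2n+2)\varepsilon+\rho+o(1).$$

Let $g$ be any function of $x$ that equals $u$ on each $C_u$. Under $\mathbb P$, we have $S^\circ=g(X)$ except with probability $o(1)$. Under $Q$, we have $\varphi(J)=g(X)$ outside the event just bounded. The two laws of $(g(X),X)$ are at distance $\varepsilon$. The triangle inequality gives the bound $(2n+3)\varepsilon+\rho+o(1)$, and $\rho$ was arbitrary. ∎

### B.9 Proof of Proposition 5.1

For nonempty $D\subseteq H\setminus D^*$, the value of $e$ in the reduced model is $e(D\cup D^*)-e(D^*)<0$. So Assumption 2.3 holds there.

Apply Lemma B.1(b) with $W=V$ and $W_0=V\setminus D^*$. Its hypothesis holds because

$$\delta(U)-\delta(W_0)=e(D^*)-e(D^*\setminus U)>0\quad\text{for }U\supsetneq W_0.$$

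Thus every state of $V\setminus D^*$ has $(1+o(1))t^{e(D^*)}$ extensions that are allowed by all families meeting $D^*$.

Every nonzero entry of the table of $v$ equals $(1+o(1))t^{a_v-c_v}$. Summing the product of the tables of $D^*\cup\mathrm{Ch}(D^*)$ over the states of $D^*$ therefore gives, uniformly,

$$(1+o(1))\,t^{e(D^*)}\prod_{v\in D^*\cup\mathrm{Ch}(D^*)}t^{a_v-c_v}=(1+o(1))\prod_{v\in\mathrm{Ch}(D^*)\setminus D^*}t^{-c_v}.$$

Up to a factor $1+o(1)$, this is the contribution of the uniform roots in the reduced model. All other tables are unchanged. Summing over the remaining hidden variables proves the claim. ∎
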